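\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\MH}{\mathbf H}
\newcommand{\MV}{\mathbf V_{\mathrm{div}}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
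\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\sm}{\mathsf m}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title[Perfect mixing by an integrable force]{Perfect mixing in finite time by an integrable force for a sixth-order Cahn--Hilliard--Brinkman system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Brinkman equation coupled with a sixth-order Cahn--Hilliard equation in a smooth bounded domain of $\R^3$, with constant mobility and viscosity and a regular potential. The only control is the body force. We prove that every initial phase in $H^2$ satisfying the Neumann condition can be steered exactly to a spatially constant state, in arbitrarily short time, by a force in $L^p$ of space and time, for any $1\le p<39/35$. When a mass source is present, the source and the potential are assumed real analytic. If the friction coefficient is constant, the force can be confined to any nonempty open set. In all cases its support eventually shrinks to a point. We also prove that no force in $L^2(0,T;L^1(\Omega))$ makes a nonconstant phase constant. As the required accuracy increases, the cost of mixing therefore stays bounded in $L^1$, while it diverges in $L^2$.
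\end{abstract}
\maketitle

\section{Introduction}
Cahn--Hilliard equations of sixth order arise when the free energy of a mixture depends on the curvature of its interfaces, as it does for membranes and amphiphilic blends. If the mixture fills a porous medium, one can act on it mechanically: a force sets the fluid in motion, and the flow carries the phases. The most basic purpose of such stirring is to make the mixture uniform. This article asks whether that can be done exactly, in finite time and at finite cost.

\subsection{Model and problem description}
Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary $\Gamma$, and let $Q=\Omega\times(0,T)$. The state system is
\begin{equation}\label{CHB}
\left\{\begin{aligned}
&-\eta\Delta\bv+\lambda(\vphi)\bv+\nabla\pi=\mu\nabla\vphi+\bg,\qquad \dv\bv=0&&\text{in }Q,\\
&\partial_t\vphi+\bv\cdot\nabla\vphi-\Delta\mu=S(\vphi)&&\text{in }Q,\\
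&\mu=-\Delta w+f'(\vphi)w+\nu w,\qquad w=-\Delta\vphi+f(\vphi)&&\text{in }Q,\\
&\bv=0,\qquad\partial_{\mathbf n}\mu=\partial_{\mathbf n}w=\partial_{\mathbf n}\vphi=0&&\text{on }\Gamma\times(0,T),\\
&\vphi(0)=\vphi_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Here $\vphi$ is the phase, $\bv$ the velocity, $\lambda$ the friction coefficient and $S$ a mass source. The function $f$ is the derivative of a potential such as $F(s)=\frac14(s^2-1)^2$. The force $\bg$ is the control.

Bag \cite{Bag} minimizes a tracking functional for \eqref{CHB} over a ball of $L^2(Q)^3$. The functional contains two penalties, the quadratic term $\int_Q|\bg|^2$ and the sparsity term $\int_Q|\bg|$. We consider the corresponding exact problem for the uniform mixture:
\[
\textbf{(PM)}\qquad\text{find a force $\bg$ of finite cost such that $\vphi(T)$ is constant in $\Omega$.}
\]
The force reaches the phase only through $\bv\cdot\nabla\vphi$, which vanishes at the target. So the phase equation linearized at the target contains no control, and backward uniqueness suggests that \textbf{(PM)} has no solution. We show that the answer depends on which penalty measures the cost.

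\subsection{State of the art and novelty}
Colli, Gilardi, Signori and Sprekels introduced the model and proved its well-posedness \cite{CGSS25}. Existence of optimal controls, first-order conditions and sparsity are treated in \cite{Bag,CGSS26}. For sparsity penalties in general we refer to \cite{Sta,CHW}. These works do not address which targets can be reached.

Global controllability results are known for Cahn--Hilliard equations with additive controls \cite{HMT} and multiplicative controls \cite{MM}, and for the Cahn--Hilliard--Navier--Stokes system with a scalar forcing \cite{HMW}. There the control acts directly on the phase equation. Under stirring alone, strongly mixing flows give exponential convergence to the uniform state \cite{FFIT}. For a diffusing passive scalar, bounded flows cannot produce more than double exponential decay \cite{MD}. Rowan \cite{Row} attained that rate on the torus for particular data. His construction is the closest in spirit to ours: it keeps the scalar in an unstable, rapidly decaying state and removes the errors by a perturbative control step.

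Our results are the following.
\begin{enumerate}
\item Problem \textbf{(PM)} is solvable for every $T>0$ and every $\vphi_0\in H^2(\Omega)$ with $\partial_{\mathbf n}\vphi_0=0$, by a force in $L^p(Q)^3$, for any $1\le p<39/35$ (Theorem \ref{main}). Besides the standing assumptions of Section 2, this requires $F$ and $S$ to be analytic if $S\not\equiv0$. The support of the force shrinks to a prescribed point. If $\lambda$ is constant, the force acts at all times in an arbitrarily small open set. The controlled solution is unique, and the phase keeps the regularity it has for square integrable forces.
\item For nonconstant $\vphi_0$, no force in $L^2(0,T;L^1(\Omega))^3$ solves \textbf{(PM)} (Theorem \ref{never}). This excludes all admissible controls of \cite{Bag}. It also excludes forces for which one of the two directional sparsity functionals of \cite{CHW} is finite.
\end{enumerate}

After a preparatory stage, the force in (1) consists of infinitely many cycles. The $n$th cycle stirs on a length scale $\ell_n\approx n^{-\beta}$ for a time $2\ell_n^6$, at an $L^1$ cost of order $\ell_n^2$. It maps a certain localized profile to a small \emph{negative} multiple of itself. This motion is very unstable, because large scales hardly decay during a cycle. However, the negative multiplier is separated from the spectrum of free diffusion. The profile can therefore follow the shrinking stirrer with an error that is exponentially small in $n$. Errors can be removed from inside the stirrer at a price of roughly $\exp(\ell_n^{-6/5})$, which is affordable if $\beta<5/6$. The total cost is finite if $\beta>1/2$.

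Several tools are borrowed. Linearizing around a specially built trajectory is Coron's return method \cite{Cor}. The conversion of an additive control into a velocity follows the algebraic method of Coron and Lissy \cite{CL}; see \cite{DL} for drift controls. The additive control is of Lebeau--Robbiano type \cite{LR}. The reference trajectory comes from a discrete form of exponentially accurate adiabatic iteration \cite{Nen}. The preparatory stage uses the approximation of doubly stochastic kernels by flows \cite{BG}, and ideas from Lagrangian and geometric control \cite{GH,AK}. Result (2) is an application of the Dirichlet quotient method \cite{BT}.

\subsection{Organization of the paper}
Section 2 contains the assumptions and the basic estimates. Section 3 treats the preparatory stage. Section 4 constructs the cycles for the linearized system, and Section 5 proves the main theorems.

The letter $C$ denotes positive constants that may change between occurrences, and subscripts indicate additional dependence. In Sections 4 and 5, constants and the symbols $o(\cdot)$ are uniform in the states and in the parameter $\sm$ introduced there.

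\section{Notation, assumptions and preliminaries}
We set $H=L^2(\Omega)$, $V=H^1(\Omega)$, $W=\{z\in H^2(\Omega):\partial_{\mathbf n}z=0\}$ and $\MH=H^3$, the space of vector fields with components in $H$. The divergence-free fields in $H^1_0(\Omega)^3$ form the space $\MV$. The $L^2$ norm is $\|\cdot\|$, the mean of $z$ is $\bar z$, and $H_0=\{z\in H:\bar z=0\}$. The ball of radius $r$ about the origin is $B_r$.

Let $A=-\Delta$ with domain $W$, and let $\cH^s$ be the associated scale of spaces, with norms $\|z\|_s=\|(1+A)^{s/2}z\|$. Thus $\cH^{-1}=V'$, $\cH^1=V$, $\cH^2=W$ and $\cH^3=H^3(\Omega)\cap W$. For a time interval $I$ we put
\[
X(I)=H^1(I;V')\cap C(\bar I;W)\cap L^2(I;\cH^5).
\]
Assumptions (A1)--(A5) below follow \cite{Bag,CGSS25} and are in force throughout.
\begin{itemize}
\item[(A1)] $\eta>0$ and $\nu\in\R$ are constants.
\item[(A2)] $\lambda$ is locally Lipschitz and lies between two positive constants.
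\item[(A3)] $S(s)=-\sigma s+h(s)$, where $\sigma\in\R$ and $h\in C^2(\R)$ is bounded and Lipschitz.
\item[(A4)] $F\in C^5(\R)$, $f=F'$, and $f(s)/s\to+\infty$ as $|s|\to\infty$.
\item[(A5)] $f'\ge-C$, $|F(s)|\le C(|sf(s)|+1)$ and $|sf'(s)|\le C(|f(s)|+1)$.
\end{itemize}
For the positive result we also need:
\begin{itemize}
\item[(A6)] Either $S\equiv0$, or $F$ and $h$ are real analytic.
\end{itemize}

Let $\cB_\vphi\bF\in\MV$ be the weak solution of $-\eta\Delta\bv+\lambda(\vphi)\bv+\nabla\pi=\bF$. The operator $\cB_\vphi$ is symmetric and annihilates gradients. By Stokes regularity it maps $\MH$ into $H^2(\Omega)^3\subset L^\infty(\Omega)^3$. Hence, by coercivity and by duality,
\begin{equation}\label{B}
\|\cB_\vphi\bF\|_{\MV}\le C\|\bF\|_{\MV'},\qquad\|\cB_\vphi\bF\|\le C\|\bF\|_{L^1},
\end{equation}
uniformly in $\vphi$. Moreover,
\begin{equation}\label{Bdiff}
(\cB_\vphi-\cB_{\vphi'})\bF=\cB_\vphi\big((\lambda(\vphi')-\lambda(\vphi))\cB_{\vphi'}\bF\big).
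\end{equation}
With $f_1=(f'+\nu)f$, eliminating $w$ gives
\[
\mu=A^2\vphi+G(\vphi),\qquad G(\vphi)=(2f'(\vphi)+\nu)A\vphi-f''(\vphi)|\nabla\vphi|^2+f_1(\vphi).
\]
The velocity splits as $\bv=\bv_K+\bU$, where $\bv_K=\cB_\vphi(\mu\nabla\vphi)$ and $\bU=\cB_\vphi\bg$. System \eqref{CHB} becomes
\begin{equation}\label{eq}
\partial_t\vphi+A^3\vphi+\bU\cdot\nabla\vphi=\cN(\vphi):=S(\vphi)-AG(\vphi)-\bv_K\cdot\nabla\vphi .
\end{equation}

\begin{definition}\label{sol}
Let $\bg\in L^1(Q)^3$ with $\bg(t)\in\MH$ for a.e.\ $t$. A solution of \eqref{CHB} is a pair $(\bv,\vphi)\in L^1(0,T;\MV)\times X(0,T)$ with $\vphi(0)=\vphi_0$ such that, for a.e.\ $t$, we have $\bv=\bv_K+\cB_\vphi\bg$ and \eqref{eq} holds in $V'$ with $\bU=\cB_\vphi\bg$.
\end{definition}

For $\bg\in L^2(Q)^3$ this is the weak solution of \cite{Bag}. The next result is recorded in \cite[Section 2]{Bag} for our boundary conditions, after \cite[Theorems 2.1 and 2.3]{CGSS25}, which treats the stress-free condition. We use it only in Corollary \ref{cost}.

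\begin{theorem}\label{wp}
If $\vphi_0\in W$ and $\bg\in L^2(Q)^3$, then \eqref{CHB} has a unique solution. Its norm $\|\vphi\|_{X(0,T)}$ is bounded in terms of upper bounds for $\|\vphi_0\|_2$ and $\|\bg\|_{L^2(Q)}$.
\end{theorem}

The linearization at a constant $m$ is governed by
\[
P_m(A)=A^3+(2f'(m)+\nu)A^2+f_1'(m)A-S'(m).
\]

\begin{lemma}\label{nonlin}
Let $\vphi,\vphi',u\in\cH^5$, $m\in\R$ and $\rho>0$.
\begin{itemize}
\item[(a)] If $\|\vphi\|_\infty+\|\vphi\|_1\le\rho$, then $\|\cN(\vphi)\|_{-1}\le C_\rho(1+\|\vphi\|_4)$.
\item[(b)] If $\|\vphi\|_2,\|\vphi'\|_2\le\rho$, then
\[
\|\cN(\vphi)-\cN(\vphi')\|_{-1}\le C_\rho\big(\|\vphi-\vphi'\|_4+(\|\vphi\|_4+\|\vphi'\|_4)\|\vphi-\vphi'\|_2\big).
\]
\item[(c)] If $|m|,\|u\|_2\le\rho$, then $\cN(m+u)-A^3u=S(m)-P_m(A)u+\mathcal R$, where $\|\mathcal R\|_{-1}\le C_\rho\|u\|_2\|u\|_4$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\|AG\|_{-1}\le\|G\|_1$, and $\|\bz\cdot\nabla z\|_{-1}\le\|z\bz\|$ for $\bz\in\MV$. The gradient of $G(\vphi)$ consists of terms of the types $\nabla^3\vphi$, $\nabla\vphi\nabla^2\vphi$, $(\nabla\vphi)^3$ and $\nabla\vphi$, whose coefficients are $C^1$ functions of $\vphi$. The Gagliardo--Nirenberg inequality $\|\nabla\vphi\|_{L^6}^3+\|\nabla^2\vphi\|_{L^3}^{3/2}\le C_\rho\|\vphi\|_3$ gives $\|G\|_1\le C_\rho(1+\|\vphi\|_3)$. By \eqref{B}, $\|\bv_K\|\le C\|\mu\|\|\nabla\vphi\|$. This proves (a).

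For (b), apply H\"older's inequality to the differences of the same products, using $W\subset L^\infty\cap W^{1,6}$, $\cH^3\subset W^{2,3}$ and \eqref{Bdiff}. For (c), put $\vphi=m+u$. Then
\begin{align*}
\mathcal R={}&-A\big[2(f'(\vphi)-f'(m))Au-f''(\vphi)|\nabla u|^2+f_1(\vphi)-f_1(m)-f_1'(m)u\big]\\
&+S(\vphi)-S(m)-S'(m)u-\bv_K\cdot\nabla u .
\end{align*}
The same embeddings bound the bracket in $V$ by $C_\rho\|u\|_2\|u\|_3$. Finally, $\bv_K=\cB_\vphi((\mu-f_1(m))\nabla u)$ and $\|\mu-f_1(m)\|\le C_\rho\|u\|_4$.
\end{proof}

Let $I$ be an interval of length at most $T$, let $|m(t)|\le\rho$, and let $\bU\in L^2(I;\MV)$ be bounded. Put $M=1+\|\bU\|_{L^\infty(\Omega\times I)}$. The solution of
\begin{equation}\label{lin}
\partial_tz+P_m(A)z+\bU\cdot\nabla z=\mathcal F
\end{equation}
with initial value $z_0$ satisfies
\begin{equation}\label{linest}
\sup_I\|z\|\le C_\rho\big(\|z_0\|+\|\mathcal F\|_{L^2(I;V')}\big),\qquad
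\|z\|_{X(I)}\le C_\rho M\big(\|z_0\|_2+\|\mathcal F\|_{L^2(I;V')}\big).
\end{equation}
For the first bound, test with $z$; the drift drops out. For the second, test with $(1+A)^2z$ and use $\|\bU\cdot\nabla z\|_{-1}\le M\|z\|$ together with the first bound.

\begin{lemma}\label{local}
\emph{(i)} Let $\vphi_0\in W$, and prescribe either $\bg\in L^2(Q)^3$ or $\bU\in L^2(0,T;\MV)$. Then \eqref{eq} has a unique local solution in $X$. It can be continued as long as $\|\vphi\|_2$ stays bounded.

\emph{(ii)} In the setting of \eqref{linest}, let $m'=S(m)$ and $M^2\|u_0\|_2\le1/C_\rho$, with $C_\rho$ large enough. Then the solution $\vphi=m+u$ of \eqref{eq} with initial deviation $u_0$ exists on $I$, and
\[
\|u\|_{X(I)}\le C_\rho M\|u_0\|_2,\qquad\|u-u^L\|_{X(I)}\le C_\rho M^3\|u_0\|_2^2 .
\]
Here $u^L$ solves \eqref{lin} with $\mathcal F=0$ and initial value $u_0$.
\end{lemma}
\begin{proof}
(i) Interpolation gives $\|z\|_{L^3(I;\cH^4)}\le\|z\|_{X(I)}$, so $\|z\|_{L^2(I;\cH^4)}\le|I|^{1/6}\|z\|_{X(I)}$. Invert $\partial_t+A^3$ and use Lemma \ref{nonlin}(a),(b) and \eqref{Bdiff}. On a ball of radius $\rho$ in $X(I)$, the resulting fixed point map has Lipschitz constant at most $C_\rho(|I|^{1/6}+\|\bg\|_{L^2(I;\MH)})$, and its nonlinear part has at most this size. In the second case $\bU$ replaces $\bg$. The contraction principle gives all assertions.

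(ii) The function $u$ solves \eqref{lin} with $\mathcal F=\mathcal R$. As long as $\|u\|_X\le1$, we have $\|u-u^L\|_X\le C_\rho M\|u\|_X^2$. Also $\|u^L\|_X\le C_\rho M\|u_0\|_2$. A continuity argument concludes the proof.
\end{proof}

\noindent\textbf{Semigroup bounds.} The Neumann heat kernel has Gaussian upper bounds \cite[Chapter 3]{Dav}. By \cite{Ouh} and duality, the resolvent of $1+A$ is therefore $O(1/|\zeta|)$ on $L^q(\Omega)$, $1\le q\le\infty$, outside every sector around the positive axis. Cauchy's formula on the boundary of $\{|\arg\zeta|<1/4\}\cup\{|\zeta|<t^{-1/3}\}$ then bounds $(1+A)^je^{-tA^3}$ on $L^q$ by $C_jt^{-j/3}$ for $0<t\le1$. Elliptic regularity, interpolation and duality give, for $0<t\le1$ and $0\le k\le3$,
\begin{equation}\label{sg}
\begin{gathered}
\|e^{-tA^3}z\|_\infty\le C\|z\|_\infty,\qquad\|e^{-tA^3}A^jz\|_{W^{k,4}}\le C_jt^{-(k+2j)/6}\|z\|_{L^4},\\
\|e^{-tA^3}\dv\bF\|_{W^{k,4}}\le Ct^{-(k+1)/6}\|\bF\|_{L^4}\qquad(\bF\in H^1_0(\Omega)^3).
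\end{gathered}
\end{equation}

\noindent\textbf{Spectral inequality.} Let $E_K$ be the span of the eigenfunctions of $A$ with eigenvalues at most $K^2$, where $K\ge1$. For every ball $B\subset\Omega$ we have $\|z\|\le e^{C_BK}\|z\|_{L^1(B)}$ on $E_K$. This is the Lebeau--Robbiano inequality; the Neumann case is contained in \cite[Theorem 1]{BM}. We need its dependence on the radius.

\begin{lemma}\label{spec}
Let $0\in\Omega$. For all small $r>0$, all $K\ge1$ and all $z\in E_K\cap H_0$, we have $\|z\|\le r^{-CK}\|\nabla z\|_{L^2(B_r)}$.
\end{lemma}
\begin{proof}
For $z\in E_K$, the function $\cosh(x_4A^{1/2})z$ is harmonic in $\Omega\times(-1,1)$, with $L^2$ norm at most $2e^K\|z\|$. Hence there is a fixed $R\le1$ such that the Taylor polynomial $z_N$ of degree $N\ge1$ at the origin satisfies
\[
|z-z_N|\le Ce^K\|z\|(|x|/R)^N\quad\text{in }B_R.
\]
The inequalities of Chebyshev and Markov give $\sup_{B_{r_1}}|z_N|\le(C_0r_1/r)^Nr^{-3/2}\|z_N\|_{L^2(B_r)}$ for $r\le r_1$, with an absolute constant $C_0\ge1$. Choosing $r_1=R/(eC_0)$, we obtain
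\[
\sup_{B_{r_1}}|z|\le r^{-N-3/2}\|z\|_{L^2(B_r)}+Ce^{K-N}\|z\|.
\]
Insert this into the spectral inequality on the fixed ball $B_{r_1}$, and take $N=\lceil C'K\rceil$ with $C'$ large. The last term is absorbed, so $\|z\|\le r^{-CK}\|z\|_{L^2(B_r)}$. If $\bar z=0$, subtracting the average over $B_r$ does not decrease $\|z\|$. Poincar\'e's inequality on $B_r$ finishes the proof.
\end{proof}

\section{Approximate controllability near constant states}
Fix a nonempty open set $\omega\subset\Omega$, subject to the condition
\begin{equation}\label{omega}
\omega=\Omega\quad\text{if $\lambda$ is not constant.}
\end{equation}
We call $\bU$ \emph{admissible} on an open interval $I$ if it is a divergence-free field in $C_c^\infty(\omega\times I)^3$. If $\lambda$ is constant, we write $\cB$ for $\cB_\vphi$ and admit, more generally, all $\bU=\cB\bg$ with $\bg\in C^\infty_c(\omega\times I)^3$. Admissible fields are smooth up to $\Gamma$ and vanish there. They can be concatenated, reversed and rescaled in time.

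A solution of \eqref{eq} with admissible $\bU$ solves \eqref{CHB} with a bounded force supported in $\omega$. For compactly supported $\bU$, this force is
\begin{equation}\label{force}
\bg=-\eta\Delta\bU+\lambda(\vphi)\bU .
\end{equation}

\subsection{Rearrangements generated by the force}
Let $\mathcal G$ be the group of time-one maps of fields that are admissible on $(0,1)$.

\begin{lemma}\label{group}
Every $x\in\Omega$ has a neighbourhood $N$ such that $\mathcal G$ contains the time-one maps of all divergence-free fields in $C_c^\infty(N\times(0,1))^3$.
\end{lemma}
\begin{proof}
Only the case of constant $\lambda$ needs a proof. Suppose that $\xi\in\R^3$ is orthogonal to $(\cB\bg)(x)$ for all $\bg\in C_c^\infty(\omega)^3$. The functional $\bg\mapsto\xi\cdot(\cB\bg)(x)$ is represented by a divergence-free $\boldsymbol Z\in\MH$ that vanishes in $\omega$. For divergence-free test fields $\bz$,
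\[
\int_\Omega\boldsymbol Z\cdot(-\eta\Delta+\lambda)\bz=\xi\cdot\bz(x).
\]
Taking $\bz$ to be a double curl shows that $\Delta(-\eta\Delta+\lambda)\boldsymbol Z=0$ in the connected set $\Omega\setminus\{x\}$. So $\boldsymbol Z$ is analytic there and vanishes identically. Hence $\xi=0$.

The vectors $(\cB\bg)(x)$ thus span $\R^3$ at every $x\in\Omega$. By the inverse function theorem, the orbits of $\mathcal G$ in $\Omega$ are open, so there is only one orbit. Some $\Phi\in\mathcal G$ therefore maps a neighbourhood $N$ of $x$ into $\omega$. Since $\Phi$ preserves volume, it conjugates incompressible flows supported in $N$ to incompressible flows supported in $\omega$.
\end{proof}

The next lemma is a variant of the approximation results in \cite{BG}.

\begin{lemma}\label{markov}
Let $\cO$ be $\Omega$ or a ball, and fix an open cover of $\cO$. Let $\mathsf a,\mathsf b\in L^\infty(\cO)$ have zero mean and satisfy $|\cO|\|\mathsf a\|_\infty\|\mathsf b\|_\infty\le1$. Then there are maps $\Phi_j$ such that
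\[
z\circ\Phi_j^{-1}\rightharpoonup\frac1{|\cO|}\int_\cO z+\mathsf a\int_\cO\mathsf bz\qquad\text{in }L^2(\cO),\text{ for every }z\in L^2(\cO).
\]
Each $\Phi_j$ is a finite composition of flows of fields $\curl\Psi$, where $\Psi$ is smooth and compactly supported in one member of the cover.
\end{lemma}
\begin{proof}
The kernel $|\cO|^{-1}+\mathsf a(x)\mathsf b(y)$ is nonnegative and has integral $1$ in each variable. Cut $\cO$ by a dyadic grid into small cells $O_i$, and let $p_{ik}$ be the integral of the kernel over $O_i\times O_k$. The convergence need only be tested on continuous functions. So it suffices to find $\Phi$ with all $|O_k\cap\Phi^{-1}(O_i)|$ arbitrarily close to $p_{ik}$.

Take a connected open set $\cO'\Subset\cO$ of nearly full measure, and the open cubes of a much finer dyadic grid that meet $\cO'$. They are connected through common faces. The closure of two adjacent cubes lies in one member of the cover. The row and column sums of $(p_{ik})$ are the volumes of the cells. By rounding, some permutation of the cubes therefore moves a volume close to $p_{ik}$ from $O_k$ to $O_i$. This permutation is a product of transpositions of adjacent cubes. It remains to realize one transposition outside a set of arbitrarily small measure.

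After scaling, the two cubes form the box $|x_1|<1$, $|x_2|,|x_3|<\frac12$. Put $\mathsf h=(x_1^{2r}+(2x_2)^{2r})^{1/r}$ with a large integer $r$. This function is even and $2$-homogeneous. Hence all orbits of $\curl(0,0,\mathsf h)$ off the axis have the same period, and the half-period map is $(x_1,x_2,x_3)\mapsto(-x_1,-x_2,x_3)$. Multiply $\mathsf h$ by cutoffs in $x_3$ and in $\mathsf h$ that are supported in $(-\frac12,\frac12)$ and $(0,1)$ and equal $1$ on most of these intervals. The resulting flow exchanges the cubes up to a small set.
\end{proof}

\subsection{Fast stirring and relaxation}

\begin{lemma}\label{burst}
Let $\vphi_0\in\cH^5$, and let $\bb$ be admissible on $(0,1)$, with flow $\Phi_s$. For small $\tau>0$, the solution of \eqref{eq} with $\bU(t)=\tau^{-1}\bb(t/\tau)$ exists on $[0,\tau]$. As $\tau\to0$, the state $\vphi(\tau)$ stays bounded in $L^\infty$ and converges to $\vphi_0\circ\Phi_1^{-1}$ in $H$.
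\end{lemma}
\begin{proof}
With $\tau=\ell^6$ and $s=t/\tau$, the equation reads $\partial_s\vphi+\ell^6A^3\vphi+\bb\cdot\nabla\vphi=\ell^6\cN(\vphi)$.

\textbf{Boundary corrector.} The function $\tilde\vphi=\vphi_0\circ\Phi_s^{-1}$ is bounded in $H^5(\Omega)\subset C^3(\bar\Omega)$, but it need not satisfy the Neumann condition. Let $\mathsf d$ be the distance to $\Gamma$, and take $\chi\in C_c^\infty([0,1))$ with $\chi(0)=0$ and $\chi'(0)=1$. Then
\[
\hat\vphi=\tilde\vphi-\ell\chi(\mathsf d/\ell)\,\nabla\mathsf d\cdot\nabla\tilde\vphi
\]
belongs to $\cH^3$. The correction is supported in a layer of volume $O(\ell)$, where $|\bb|\le C\ell$. Therefore
\[
\|\hat\vphi-\tilde\vphi\|_{H^k(\Omega)}\le C\ell^{3/2-k}\ \ (k\le3),\qquad\|(\partial_s+\bb\cdot\nabla)\hat\vphi\|\le C\ell^{3/2},\qquad|\hat\vphi|+|\nabla\hat\vphi|+\ell|\Delta\hat\vphi|\le C.
\]

\textbf{A priori estimate.} Put $d=\vphi-\hat\vphi$ and
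\[
\mathsf E=\ell^{-3}\|d\|^2+\ell\|\vphi\|_2^2,\qquad\mathsf D=\ell^3\|d\|_3^2+\ell^7\|\vphi\|_5^2 .
\]
By interpolation, $\|d\|_k\le\ell^{3/2-k}\mathsf E^{(3-k)/6}\mathsf D^{k/6}$ for $0\le k\le3$. Since $\bb$ is divergence free and vanishes on $\Gamma$, Green's formula gives
\[
\Big|\int_\Omega(\bb\cdot\nabla\vphi)(1+A)^2\vphi\Big|\le C\|\vphi\|_2^2+C\int_\Gamma|\nabla\vphi||A\vphi| .
\]
Test the equation for $d$ with $\ell^{-3}d$, and the equation for $\vphi$ with $\ell(1+A)^2\vphi$. By Young's inequality,
\[
\mathsf E'+C^{-1}\mathsf D\le C(1+\mathsf E)+C\ell\int_\Gamma|\nabla\vphi||A\vphi|+C\ell^7\|\cN(\vphi)\|_{-1}^2 .
\]
The trace inequality $\|z\|_{L^2(\Gamma)}^2\le C\|z\|\|z\|_1$ bounds the boundary term by
\[
C(1+\mathsf E^{1/4}\mathsf D^{1/4})(1+\mathsf E^{1/12}\mathsf D^{5/12}).
\]
This is at most a small multiple of $\mathsf D$ plus $C(1+\mathsf E)$. Suppose that $\|\vphi\|_\infty+\|\vphi\|_1\le\rho$. Then Lemma \ref{nonlin}(a) and $\|\vphi\|_4\le\rho^{1/4}\|\vphi\|_5^{3/4}$ bound the last term by a small multiple of $\mathsf D$ plus $C_\rho\ell^7$. Thus
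\[
\mathsf E'\le C(1+\mathsf E)+C_\rho\ell^7,\qquad\mathsf E(0)\le C,
\]
where $C$ does not depend on $\rho$. If $C_\rho\ell^7\le1$, we obtain $\|d\|\le C\ell^{3/2}$ and $\|d\|_2\le C\ell^{-1/2}$. Agmon's inequality $\|d\|_\infty\le C\|d\|^{1/4}\|d\|_2^{3/4}$ now gives $\|\vphi\|_\infty+\|\vphi\|_1\le C_1$, with $C_1$ independent of $\rho$. Choose $\rho=C_1+1$. By continuity and Lemma \ref{local}, these bounds hold up to $s=1$ for small $\ell$.
\end{proof}

\begin{lemma}\label{relax}
Let $\vphi_0^j\in W$ be bounded in $L^\infty$ and converge weakly in $H$ to $\vphi_0^*\in W$. Then the corresponding solutions of \eqref{eq} with $\bU=0$ exist on a common interval $[0,t_0]$, and $\vphi^j(t)\to\vphi^*(t)$ in $W$ for $0<t\le t_0$.
\end{lemma}
\begin{proof}
For $t\le1$ put $N_t(z)=\|z\|_\infty+t^{1/2}\|z\|_{W^{3,4}}$. We use the formula
\begin{equation}\label{duh}
\vphi(t)=e^{-tA^3}\vphi(0)+\int_0^te^{-(t-s)A^3}\big[S(\vphi)-AG(\vphi)-\dv(\vphi\bv_K)\big]\,ds .
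\end{equation}
For a solution in $X$, the functions $S(\vphi)$ and $G(\vphi)$ are bounded in $H$, and $\bv_K\cdot\nabla\vphi$ belongs to $L^3$ in time with values in $H$. Hence the integral in \eqref{duh} is continuous with values in $\cH^{15/4}\subset W^{3,4}$. The first term is $O(t^{-7/24})$ in that space. So $N_t(\vphi(t))$ is continuous and tends to $\|\vphi(0)\|_\infty$ as $t\to0$.

By interpolation, $\|z\|_{W^{k,4}}\le Cs^{-k/6}N_s(z)$ for $k\le3$, and $\|\nabla z\|_{L^8}\le Cs^{-1/6}N_s(z)$. For $\bz\in\MV$, integration by parts gives
\[
\int_\Omega\mu\nabla\vphi\cdot\bz=\sum_{i,k}\int_\Omega\partial_iz_k\,\big(\partial_iA\vphi\,\partial_k\vphi-A\vphi\,\partial_{ik}\vphi\big)+\int_\Omega G(\vphi)\nabla\vphi\cdot\bz .
\]
Let $N_s(\vphi),N_s(\vphi')\le\rho$. Using \eqref{B} and \eqref{Bdiff}, we conclude that
\begin{align*}
\|S(\vphi)-S(\vphi')\|_{L^4}+\|G(\vphi)-G(\vphi')\|_{L^4}&\le C_\rho s^{-1/3}N_s(\vphi-\vphi'),\\
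\|\vphi\bv_K-\vphi'\bv_K'\|_{L^4}&\le C_\rho s^{-2/3}N_s(\vphi-\vphi').
\end{align*}
Now apply \eqref{sg} and $\|z\|_\infty\le C\|z\|_{L^4}^{3/4}\|z\|_{W^{3,4}}^{1/4}$. The difference of the integrals in \eqref{duh} for $\vphi$ and $\vphi'$ has $N_t$ norm at most $\int_0^t\Upsilon(t,s)N_s(\vphi(s)-\vphi'(s))\,ds$, where, with $r=t-s$,
\[
\Upsilon=C_\rho\big[(r^{-11/24}+t^{1/2}r^{-5/6})s^{-1/3}+(r^{-7/24}+t^{1/2}r^{-2/3})s^{-2/3}\big],\qquad\int_0^t\Upsilon\,ds\le C_\rho t^{1/24}.
\]
Comparison with the function $\vphi'=0$ gives $N_t(\vphi(t))\le C\|\vphi(0)\|_\infty+C_\rho t^{1/24}$ as long as $N_s(\vphi(s))\le\rho$. By continuity, there are $\rho$ and $t_0$ such that all our solutions exist on $[0,t_0]$ and satisfy $N_t\le\rho$ there.

Let $Y(t)=\limsup_jN_t(\vphi^j(t)-\vphi^*(t))$. The operator $e^{-tA^3}:H\to\cH^4$ is compact, so Fatou's lemma gives $Y(t)\le C_\rho t^{1/24}\sup Y$. After decreasing $t_0$, this forces $Y=0$.
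\end{proof}

\begin{proposition}\label{approx}
Assume \eqref{omega}. Let $\vphi_0\in W$ be nonconstant, and let $c\in W\cap H_0$. For every sufficiently small $a>0$ and every $\eps>0$, there are $T_1\in(0,\eps)$ and an admissible $\bU$ on $(0,T_1)$ such that the solution of \eqref{eq} exists on $[0,T_1]$ and satisfies $\|\vphi(T_1)-\bar\vphi_0-ac\|_2<\eps$.
\end{proposition}
\begin{proof}
Call $z\in W$ accessible if it is the limit in $W$ of states reached from $\vphi_0$ in times tending to zero. By Lemma \ref{relax} and the continuity of $\vphi^*$ at $t=0$, weak convergence in $H$ together with an $L^\infty$ bound is enough for this.

Apply Lemma \ref{markov} with the cover given by Lemma \ref{group}, and with $\mathsf a=ac$ and $\mathsf b=(\vphi_0-\bar\vphi_0)/\|\vphi_0-\bar\vphi_0\|^2$. The resulting maps $\Phi_j\in\mathcal G$ equal the identity near $\Gamma$, so composition with $\Phi_j^{-1}$ is continuous on $W$.

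The unforced solution belongs to $\cH^5$ at some times $t_i\to0$. Starting from its value $\vphi_i$ at time $t_i$, Lemmas \ref{burst} and \ref{relax} lead arbitrarily close to $\vphi_i\circ\Phi_j^{-1}$ in $W$, in arbitrarily short time. Hence each $\vphi_0\circ\Phi_j^{-1}$ is accessible. These functions are bounded in $L^\infty$ and converge weakly to $\bar\vphi_0+ac$, which is therefore accessible too.
\end{proof}

\section{The linearized system and the shrinking stirrer}
In this section we assume (A6) and $0\in\omega$. We fix $m_*\in\R$ and exponents
\[
\tfrac23<\beta<\tfrac56,\qquad\tfrac65\beta<\alpha<1 .
\]

\subsection{Rescaled linearized system}
For large $\zeta$ in the right half-plane, define
\[
t(\zeta)=-\zeta^{1-6\beta},\qquad2\ell(\zeta)^6=t(\zeta+1)-t(\zeta),
\]
with $\ell>0$ on the real axis. Then $\ell(\zeta)=(3\beta-\frac12)^{1/6}\zeta^{-\beta}(1+O(1/\zeta))$. We write $t_n=t(n)$ and $\ell_n=\ell(n)$. The $n$th cycle occupies $I_n=(t_n,t_{n+1})$, and the cycles accumulate at time $0$.

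Let $m(t;\sm)$ solve $m'=S(m)$ with $m(0)=\sm$. In the analytic case there is $r_*>0$ such that the coefficients of $P_{m(t;\sm)}$ are bounded and holomorphic for $|t|<r_*$ and $|\sm-m_*|<r_*$. If $S\equiv0$, the mean is conserved. We then freeze $\sm=m_*$, and all statements about dependence on $\sm$ are to be ignored.

We use the time $s\in[0,2]$ given by $t=t(\zeta)+s\ell^6$, where $\ell=\ell(\zeta)$. With $A_\ell=|\ell|^2A$, the linearized operator becomes
\[
\cP(s)=\ell^6P_{m(t;\sm)}(A)=\sum_{j=0}^3\mathsf p_j(s)A_\ell^j,\qquad\mathsf p_3=(\ell/|\ell|)^6 .
\]
As $|\zeta|\to\infty$, the functions $\mathsf p_0,\mathsf p_1,\mathsf p_2$ tend to zero with all their derivatives. Put $\mathcal E(s,s')=\exp(-\int_{s'}^s\cP)$ and $\varpi=|\mathsf p_3-1|+\sum_{j\le2}\sup|\mathsf p_j|$. For small $\varpi$, the spectral theorem gives the operator bounds
\begin{equation}\label{prop}
\begin{gathered}
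\|(1+A_\ell)^{k/2}\mathcal E(s,s')\|\le C_k(s-s')^{-k/6},\\
\|(1+A_\ell)^{k/2}(\mathcal E(s,s')-e^{-(s-s')A_\ell^3})\|\le C_k\varpi(s-s')^{-k/6}.
\end{gathered}
\end{equation}
Let $D_\ell\psi=\ell^{-3/2}\psi(\cdot/\ell)$, restricted to $\Omega$. For a Schwartz function $\psi$,
\begin{equation}\label{limit}
\sup_{0\le s\le2}\|e^{-sA_\ell^3}D_\ell\psi-D_\ell e^{s\Delta^3}\psi\|\to0\qquad\text{as }\ell\downarrow0 .
\end{equation}
Indeed, fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near the origin. Then $\chi D_\ell e^{s\Delta^3}\psi$ solves $\partial_sz+A_\ell^3z=0$ up to an error that tends to zero in $H$.

\smallskip\noindent\textbf{Choice of the profile.} For real parameters and in the variable $y=x/\ell$, we have $\cP=-\Delta^3+\sum_{j\le2}\mathsf p_j(-\Delta)^j$. Let $c(s,y)$ be a smooth local solution of $\partial_sc+\cP c=0$ with $\partial_1c\ne0$. The coordinates $(s,c,y_2,y_3)$ have the commuting coordinate fields
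\[
Z_0=\partial_s-(\partial_sc)Y,\qquad Y=(\partial_1c)^{-1}\partial_1,\qquad Z_i=\partial_i-(\partial_ic)Y\quad(i=2,3).
\]
The chain rule defines functions $q_0=-\mathsf p_0(s),q_1,\dots,q_6$ through
\[
(\partial_s-\cP)\Theta(c)=\sum_{j=0}^6q_j\Theta^{(j)}(c)\qquad\text{for all }\Theta\in C^\infty(\R).
\]
We set $\mathsf J=\det(Z_2^iq_j)_{i,j=1}^6$. After substituting $\partial_sc=-\cP c$, this is a continuous function of the $\mathsf p_j$ and of the spatial derivatives of $c$ up to order $12$.

\begin{lemma}\label{seed}
There is $\psi_0\in C_c^\infty(\R^3)$ with zero integral such that $\psi_1=e^{\Delta^3}\psi_0$ has unit $L^2$ norm and the following holds. For $\cP=-\Delta^3$ and $c=e^{s\Delta^3}\psi_1$, neither $\partial_1c$ nor $\mathsf J$ vanishes at $(s,y)=(\frac12,0)$.
\end{lemma}
\begin{proof}
We first evaluate $\mathsf J$ on the spatial derivatives of $c^\circ=(1+y_2)(e^{y_1}-1)$. On the plane $y_1=0$, the field $Z_2$ equals $\partial_2$, and $\partial_1^kc^\circ=1+y_2$ for $k\ge1$. Each $q_j$ with $j\ge1$ is a sum of products of $j$ derivatives of $c^\circ$. On this plane it is therefore a polynomial in $y_2$ of degree at most $j$. Only $\partial_1^6\Theta(c^\circ)$ contributes to the power $y_2^j$, together with $\partial_sc=\Delta^3c^\circ$ when $j=1$. These contributions are positive. Hence $(\partial_2^iq_j)$ is triangular with nonzero diagonal.

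Test functions of zero integral are dense in $L^2(\R^3)$, and $e^{\frac32\Delta^3}:L^2(\R^3)\to H^{14}(\R^3)$ has dense range. We can thus choose $\psi_0$ so that $e^{\frac32\Delta^3}\psi_0$ is close to $c^\circ$ in $C^{12}(\bar B_1)$. Since $q_j$ is homogeneous of degree $j$ in $c$, we may then normalize $\psi_0$.
\end{proof}

\subsection{Correction of errors}
Near this profile, a small velocity is as effective as an additive control.

\begin{proposition}\label{control}
There is $\delta_*>0$ with the following property. Let $\zeta=n$ be large and $\sm$ real. Let $c_0,r_0\in H_0$, with $\|c_0-D_{\ell_n}\psi_1\|\le\delta_*$. Then there is a divergence-free $\bb'\in C_c^\infty(B_{\ell_n}\times(0,1))^3$ such that the solution of
\[
\partial_sc+\cP c=0,\qquad\partial_sr+\cP r+\bb'\cdot\nabla c=0,\qquad(c,r)(0)=(c_0,r_0)
\]
and the field $\bb'$ satisfy
\[
\|r(1)\|\le e^{-n^\alpha}\|r_0\|,\qquad\sup_s\|\bb'(s)\|_{C^2}\le e^{o(n)}\|r_0\|.
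\]
\end{proposition}
\begin{proof}
\textbf{An identity for the adjoint equation.} Write $\ell=\ell_n$ and $\hat c(s,y)=\ell^{3/2}c(s,\ell y)$. By \eqref{prop} and interior elliptic estimates, every derivative of $\hat c$ is uniformly bounded on $[\frac14,\frac34]\times B_1$. By \eqref{prop} and \eqref{limit},
\[
\|\hat c(s)-e^{s\Delta^3}\psi_1\|_{L^2(B_1)}\le C\delta_*+o(1).
\]
By interpolation, this difference is also small in $C^{12}(\bar B_1)$. For small $\delta_*$ and large $n$, Lemma \ref{seed} therefore bounds $|\partial_1\hat c|$ and $|\mathsf J|$ from below on a fixed set $J\times B_\varrho\subset(\frac14,\frac34)\times B_1$. Here $J$ is an open interval.

In the coordinates associated with $\hat c$,
\[
\partial_s-\cP=Z_0+\sum_{j=0}^6q_jY^j+\mathcal Q_2Z_2+\mathcal Q_3Z_3,
\]
with differential operators $\mathcal Q_2,\mathcal Q_3$. Let $z$ be a smooth solution of $\partial_sz-\cP z=0$, and apply $Z_2^i$ to this equation for $i=1,\dots,6$. The fields commute and $Z_2q_0=0$. Hence each sum $\sum_{j=1}^6(Z_2^iq_j)Y^jz$ is a linear combination of derivatives of $Z_2z$ and $Z_3z$. Since $\mathsf J\ne0$, the same is true of $Yz$, and so of $\nabla z$.

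Up to sign, $(\partial_1\hat c)Z_2z$ and $(\partial_1\hat c)Z_3z$ are components of $\nabla z\times\nabla\hat c$. Returning to the variable $x$, we obtain
\[
\nabla z=\mathcal L(\nabla z\times\nabla c)\qquad\text{for }s\in J,\ x\in B_{\varrho\ell}.
\]
Here $\mathcal L$ is a differential operator in $(s,x)$ of fixed order, independent of $z$. Each derivative of its coefficients is bounded by a power of $n$.

Given $\bF\in C_c^\infty(B_{\varrho\ell}\times J)^3$, put $\bb'=\curl\mathcal L^*\bF$, where $\mathcal L^*$ is the formal adjoint. Since $\curl(z\nabla c)=\nabla z\times\nabla c$, every $z$ as above satisfies
\[
\iint z\,\bb'\cdot\nabla c=\iint\bF\cdot\nabla z=-\iint z\dv\bF .
\]
Apply this to the adjoint solutions for which $z(1)$ is an eigenfunction of $A$. It follows that $r(1)=\tilde r(1)$, where $\partial_s\tilde r+\cP\tilde r=\dv\bF$ and $\tilde r(0)=r_0$.

\textbf{The additive control.} Let $K=n^\alpha$, and let $\Pi$ be the orthogonal projection onto $E_K\cap H_0$. Take $0\le\chi_0\in C_c^\infty(B_\varrho)$ equal to $1$ on $B_{\varrho/2}$. By Lemma \ref{spec}, the symmetric operator $\mathsf Gz=-\Pi\dv(\chi_0(x/\ell)\nabla z)$ on $E_K\cap H_0$ satisfies $\mathsf G\ge e^{-CK\log n}$. Choose $\phi\in C_c^\infty(J)$ with integral $1$, and set
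\[
\bF=\phi(s)\chi_0(x/\ell)\,\nabla\mathsf G^{-1}\Pi\mathcal E(s,0)r_0 .
\]
Each derivative of $\bF$ is bounded by $e^{CK\log n}\|r_0\|$, where $C$ depends on the order. Since $K\log n=o(n)$, this gives the bound on $\bb'$.

We have $\Pi\tilde r(s)=(1-\int_0^s\phi)\Pi\mathcal E(s,0)r_0$, and $\tilde r$ has zero mean. For $s\ge\frac34$, only eigenvalues above $K^2$ remain, and on them $\cP\ge\frac12\ell^6K^6$. Consequently
\[
\|r(1)\|\le\exp\big(CK\log n-\tfrac18\ell^6K^6\big)\|r_0\|.
\]
This proves the assertion, because $6(\alpha-\beta)>\alpha$.
\end{proof}

\subsection{The reference trajectory}
A \emph{Hermite function} is a real polynomial, scalar or vector valued, multiplied by $e^{-y\cdot y/2}$. Let $\Psi(s,y)$ be a finite sum of vector valued Hermite functions with real coefficients in $C_c^\infty(1,\frac32)$. With the cutoff $\chi$ from \eqref{limit} and $\ell=\ell(\zeta)$, put
\[
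\bb_\zeta(s,x)=\curl\big[\chi(x)\ell^2\Psi(s,x/\ell)\big].
\]
Let $\cT(\zeta,\sm)$ be the map $z(0)\mapsto z(2)$ on the complexification of $H_0$ for the equation
\begin{equation}\label{cycle}
\partial_sz+\cP z+\bb_\zeta\cdot\nabla z=0 .
\end{equation}

\begin{proposition}\label{ref}
One can choose $\Psi$, $\gamma\in(0,\frac14]$ and $\theta\in[e^{-1/4},1)$ so that the following holds. For large $n$ and real $\sm$ with $|\sm-m_*|\le r_*/2$, there are real $c_n(\sm)\in H_0$ and $\gamma_n(\sm)\in[\gamma/2,2\gamma]$ such that
\[
\|c_n-D_{\ell_n}\psi_1\|\le\delta_*,\qquad\|\cT(n,\sm)c_n+\gamma_nc_{n+1}\|\le\theta^n,\qquad\|c_n(\sm)-c_n(\sm')\|\le C|\sm-\sm'| .
\]
\end{proposition}
\begin{proof}
Fix $0<\delta<\min\{1/200,\delta_*/9\}$. We first choose $\gamma$, $\Psi$ and a sector $\mathbb S=\{|\zeta|>n_1,\ |\arg\zeta|<\vartheta\}$ with the following property. The map $\cT$ is holomorphic for $\zeta\in\mathbb S$ and $|\sm-m_*|<r_*$. At each such point there are a real unit vector $e\in H_0$ and a real symmetric operator $\cT_+\ge0$ with $\cT_+e=0$, such that
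\begin{equation}\label{model}
\|e-D_{|\ell|}\psi_1\|\le\delta,\qquad\|\gamma^{-1}\cT-\cT^\sharp\|\le\delta,\qquad\text{where }\cT^\sharp=\cT_+-e\otimes e .
\end{equation}

\textbf{An ideal cycle.} Let $\ell>0$ be small and $E=e^{-A_\ell^3}$. For a large $R$, put $\gamma=(|B_R|\|\psi_0\|_\infty^2)^{-1}$. Let $\mathcal A$ be the orthogonal projection that replaces a function on $B_{R\ell}$ by its average there and leaves it unchanged elsewhere. Define
\[
\mathcal M=\mathcal A-\gamma\,D_\ell\psi_0\otimes D_\ell\psi_0,\qquad e=\frac{ED_\ell\psi_0}{\|ED_\ell\psi_0\|},\qquad\cT_+=\gamma^{-1}\Pi_eE\mathcal AE\Pi_e,
\]
where $\Pi_e=1-e\otimes e$. By \eqref{limit}, as $\ell\to0$ we have $\|ED_\ell\psi_0\|\to1$, $\|e-D_\ell\psi_1\|\to0$ and $\|Ee-D_\ell e^{2\Delta^3}\psi_0\|\to0$. The function $e^{2\Delta^3}\psi_0$ is of Schwartz class and has zero integral. Hence $\limsup_{\ell\to0}\|\mathcal AEe\|=O(R^{-4})$, whereas $\gamma$ is of order $R^{-3}$. We fix $R$ so large that $\operatorname{supp}\psi_0\subset B_R$, $\gamma\le\frac14$, and, for small $\ell$,
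\[
\|\gamma^{-1}E\mathcal ME-\cT^\sharp\|\le\delta/4 .
\]

\textbf{Realization by a flow.} Apply Lemma \ref{markov} in $B_R$ with $\mathsf a=-\gamma\psi_0$ and $\mathsf b=\psi_0$. By compactness, the convergence holds in the norm of operators from $H^1(B_R)$ to its dual. After rescaling, $E$ is uniformly bounded from $H$ to $H^1(B_R)$. So there is a map $\Phi$, independent of $\ell$, such that
\[
\|E(\mathcal K-\mathcal M)E\|\le\gamma\delta/4,\qquad\text{where }(\mathcal Kz)(x)=z(\ell\Phi^{-1}(x/\ell)).
\]
Generate $\Phi$ by a field $\curl\Psi^\circ$, with $\Psi^\circ$ smooth and compactly supported, run at high speed during the time $1<s<1+\tau<\frac32$. Let $\cT^\circ$ be the solution map of \eqref{cycle} with $A_\ell^3$ in place of $\cP$ and with the drift $\bb^\circ=\curl[\ell^2\Psi^\circ(s,x/\ell)]$.

Let $\tilde z$ be the solution of the pure transport equation with $\tilde z(1)=Ez(0)$. It equals $Ez(0)$ outside $B_{R\ell}$. Interior estimates give $\|A_\ell^3\tilde z\|\le C_\Phi\|z(0)\|$, independently of $\tau$ and $\ell$. The $L^2$ energy estimate then yields $\|z(1+\tau)-\mathcal KEz(0)\|\le C_\Phi\tau\|z(0)\|$. Also $\|e^{-(1-\tau)A_\ell^3}-E\|\le C\tau$. We fix $\tau$ so that $\|\cT^\circ-E\mathcal KE\|\le\gamma\delta/4$.

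\textbf{Complex parameters.} Equation \eqref{cycle} is equivalent to
\[
z(s)=\mathcal E(s,0)z(0)-\int_0^s\mathcal E(s,s')\dv(\bb_\zeta z)(s')\,ds' .
\]
By \eqref{prop}, the kernel has norm at most $C(s-s')^{-1/6}|\ell|^{-1}\|\bb_\zeta\|_\infty$ on $H_0$. The Volterra series converges uniformly, so $\cT$ is holomorphic. Comparing with $\cT^\circ$ at the scale $|\ell|$ and using \eqref{prop} again, we get
\[
\|\cT-\cT^\circ\|\le C_{\Psi^\circ}\big(\varpi+|\ell|^{-1}\|\bb_\zeta-\bb^\circ\|_\infty\big)
\]
whenever the bracket is small. The Hermite expansion of $\Psi^\circ(s,\cdot)$ converges in the Schwartz topology, uniformly in $s$. Take for $\Psi$ a long partial sum, then $\vartheta$ small, and then $n_1$ large. This gives $\|\cT-\cT^\circ\|\le\gamma\delta/4$, and \eqref{model} follows.

Next choose a Hermite function $\psi^\flat$ within $\delta/2$ of $\psi_1$ in $L^2(\R^3)$. The function $\psi(\zeta)=D_{\ell(\zeta)}\psi^\flat$ is holomorphic with values in $H$. After narrowing the sector, $\|\psi(\zeta)-e\|\le2\delta$.

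\textbf{A perturbed eigenvalue problem.} For $d\in H_0$ with $\|d\|<\delta$, we look for $(c,\varsigma)\in H_0\times\mathbb C$ such that
\begin{equation}\label{eig}
\gamma^{-1}\cT c+\varsigma(c+d)=0,\qquad\int_\Omega\psi(\zeta)c=1 .
\end{equation}
Write $c=e+c'$, $\varsigma=1+\varsigma'$ and $\mathcal Y=\gamma^{-1}\cT-\cT^\sharp$. The system becomes
\[
(\cT^\sharp+1)c'+\varsigma'e=-\mathcal Y(e+c')-\varsigma'c'-(1+\varsigma')d,\qquad\int_\Omega ec'=\int_\Omega(e-\psi)(e+c').
\]
The operator $\cT^\sharp+1$ annihilates $e$ and is at least $1$ on $e^\perp$. So the left sides define an operator on the Hilbert space $H_0\times\mathbb C$ whose inverse has norm at most $1$. The right sides have norm at most $4\delta$ at the origin, and they are $\frac12$-Lipschitz on the ball of radius $\frac1{10}$. There is thus a unique solution in this ball. It has norm at most $8\delta$, is $3$-Lipschitz in $d$, and is real for real data.

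It is also the only solution of \eqref{eig} within distance $\frac1{20}$ of $(\psi(\zeta),1)$, and the linearization there is invertible. Since \eqref{eig} is holomorphic in all variables, the implicit function theorem shows that $c=\mathcal C(\zeta,\sm,d)$ is holomorphic.

\textbf{Adiabatic iteration.} Let $\mathbb S_k$ consist of the points whose distance from $\mathbb C\setminus\mathbb S$ exceeds $k(1+3/\delta)$. If $c$ is holomorphic on $\mathbb S_k$, Cauchy's estimate gives
\[
\sup_{\zeta\in\mathbb S_{k+1}}\|c(\zeta+1)-c(\zeta)\|\le\tfrac\delta3\sup_{\mathbb S_k}\|c\| .
\]
Since $\|\mathcal C\|\le2$, we can define holomorphic functions $c^k$ on $\mathbb S_k$ by
\[
c^0(\zeta)=\mathcal C(\zeta,\sm,0),\qquad c^{k+1}(\zeta)=\mathcal C\big(\zeta,\sm,c^k(\zeta+1)-c^k(\zeta)\big).
\]
The same estimate and the Lipschitz bound give $\|c^{k+1}-c^k\|\le2\delta^{k+1}$ on $\mathbb S_{k+1}$, by induction. If $\varsigma^k$ is the scalar belonging to $c^k$, then \eqref{eig} reads
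\[
\cT(\zeta,\sm)c^k(\zeta)=-\gamma\varsigma^k(\zeta)\big[c^{k-1}(\zeta+1)+c^k(\zeta)-c^{k-1}(\zeta)\big].
\]
Choose $\iota\in(0,1)$ so small that $n,n+1\in\mathbb S_{k_n+1}$ for large $n$, where $k_n=\lfloor\iota n\rfloor$. Set $c_n=c^{k_n}(n)$ and $\gamma_n=\gamma\varsigma^{k_n}(n)$. For $\zeta=n$ and $k=k_n$, the bracket differs from $c_{n+1}$ by at most $C\delta^{k_n}$. This gives the second assertion for a suitable $\theta$. The first follows from $9\delta<\delta_*$, and the third from Cauchy's estimate in $\sm$.
\end{proof}

\section{The control problem}
\subsection{Perfect mixing by an integrable force}
We keep the setting of Section 4 and put $\eps_n=\theta^{n/2}$.

\begin{definition}
A state $\vphi\in W$ is \emph{$n$-prepared} if there are real numbers $\sm$ and $a$ such that
\begin{gather*}
\bar\vphi=m(t_n;\sm),\qquad|\sm-m_*|<\tfrac{r_*}2-\tfrac1n,\qquad0<|a|<\eps_n^2,\\
\|\vphi-\bar\vphi-ac_n(\sm)\|<\eps_n|a|,\qquad\|\vphi-\bar\vphi\|_2<n^2|a| .
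\end{gather*}
\end{definition}

\begin{proposition}\label{step}
Let $n$ be large, and let $\vphi(t_n)$ be $n$-prepared with parameter $\sm$. There is a divergence-free $\bU\in C_c^\infty(B_{2\ell_n\sqrt n}\times I_n)^3$ for which the solution of \eqref{eq} exists on $\bar I_n$ and $\vphi(t_{n+1})$ is $(n+1)$-prepared, with some parameter $\sm'$. Moreover,
\begin{equation}\label{decay}
|\sm'-\sm|+\|\vphi-m(\cdot\,;\sm)\|_{X(I_n)}\le e^{o(n)}\theta^n,
\end{equation}
and, for $0\le k\le2$ and $1\le q\le\infty$,
\begin{equation}\label{size}
\sup_{t\in I_n}\|\nabla^k\bU(t)\|_{L^q}\le C\ell_n^{-5-k+3/q}.
\end{equation}
\end{proposition}
\begin{proof}
Let $u_0=\vphi(t_n)-\bar\vphi(t_n)$. Apply Proposition \ref{control} with $c_0=c_n(\sm)$ and $r_0=u_0/a-c_n(\sm)$, so that $\|r_0\|<\eps_n$. Take $\chi_1\in C_c^\infty(B_2)$ equal to $1$ on $B_1$, and define
\[
\tilde\bb=\curl\Big[\chi_1\Big(\frac x{\ell_n\sqrt n}\Big)\ell_n^2\Psi\Big(s,\frac x{\ell_n}\Big)\Big],\qquad\bU=\ell_n^{-6}(\bb'+\tilde\bb),\qquad t=t_n+s\ell_n^6 .
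\]
By Gaussian decay, $\|\tilde\bb-\bb_n\|_\infty\le e^{-n/4}\le\eps_n^2$. The field $\bb'$ is exponentially small in $C^2$, so \eqref{size} follows by scaling.

\textbf{The linear evolution.} Let $u^L$ be as in Lemma \ref{local}(ii), with $m=m(\cdot\,;\sm)$. Let $c(s)$ solve \eqref{cycle} with $\zeta=n$ and $c(0)=c_n(\sm)$. On $[0,1]$ this is the function $c$ of Proposition \ref{control}; let $r$ be the other function there.

In the time $s$, the first bound in \eqref{linest} says that a source $\dv\bF$ contributes at most $C\ell_n^{-3}\sup\|\bF\|$ to the $L^2$ norm. In particular, $\sup\|r\|\le e^{o(n)}\eps_n$. On $[0,1]$, the function $u^L/a-c-r$ starts from zero and solves the equation with drift $\bb'$ and source $-\dv(r\bb')$. Hence, at $s=1$,
\[
\|u^L/a-c\|\le e^{-n^\alpha}\eps_n+e^{o(n)}\eps_n^2=o(\eps_n).
\]
On $[1,2]$, the function $u^L/a-c$ solves the equation with drift $\tilde\bb$ and source $\dv(c(\bb_n-\tilde\bb))$. Proposition \ref{ref} therefore gives the first of the estimates
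\[
\|u^L(t_{n+1})+\gamma_na\,c_{n+1}(\sm)\|=o(\eps_n)|a|,\qquad\|u^L(t_{n+1})\|_2\le C\ell_n^{-2}|a|=o(n^2)|a| .
\]
The second follows from \eqref{linest} and \eqref{prop}, since there is no drift for $s\ge\frac32$.

\textbf{The nonlinear evolution.} We have $M\le Cn^5$ and $\|u_0\|_2<n^2|a|<n^2\theta^n$. So Lemma \ref{local}(ii) applies. It gives existence on $\bar I_n$, the bound on $\vphi-m$ in \eqref{decay}, and
\[
\|\vphi-m-u^L\|_{X(I_n)}\le Cn^{19}\eps_n^2|a| .
\]
Since $u^L$ has zero mean, the same bound holds for $|\bar\vphi(t_{n+1})-m(t_{n+1};\sm)|$. Define $\sm'$ by $m(t_{n+1};\sm')=\bar\vphi(t_{n+1})$. Then both $|\sm'-\sm|$ and $\|c_{n+1}(\sm')-c_{n+1}(\sm)\|$ are at most $Cn^{19}\eps_n^2|a|$.

Put $a'=-\gamma_na$, so that $\frac\gamma2|a|\le|a'|\le\theta|a|$. The ratio $\eps_{n+1}/\eps_n$ is constant. For large $n$, the estimates above therefore show that $\vphi(t_{n+1})$ is $(n+1)$-prepared, with parameters $\sm'$ and $a'$.
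\end{proof}

\begin{theorem}\label{main}
Assume \emph{(A1)--(A6)}. Let $\omega\subset\Omega$ be open and nonempty, with $\omega=\Omega$ if $\lambda$ is not constant. Let $x_0\in\omega$, $T>0$, $\eps>0$ and $1\le p<39/35$. For every $\vphi_0\in W$ there are times $0<T_1<T_*<T$ and a force $\bg\in L^p(Q)^3$ with the following properties.
\begin{itemize}
\item[(i)] The force vanishes outside $\omega\times(0,T_*)$. It is bounded on $\Omega\times(0,T')$ for every $T'<T_*$.
\item[(ii)] For $T_1<t<T_*$, the support of $\bg(t)$ lies within distance $(T_*-t)^{1/18}$ of $x_0$. Moreover, $\|\bg\|_{L^p(\Omega\times(T_1,T_*))}\le\eps$.
\item[(iii)] System \eqref{CHB} has exactly one solution, and $\vphi(t)$ is constant in $\Omega$ for $T_*\le t\le T$. If $S\equiv0$, the constant is $\bar\vphi_0$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\vphi_0$ is constant, take $\bg=0$. Otherwise translate $x_0$ to the origin and put $m_*=\bar\vphi_0$. Since $9-7p>6/5$, we can choose $\beta\in(\frac23,\frac56)$ with $\beta(9-7p)>1$.

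\textbf{Reaching a prepared state.} Fix a large integer $N$, and define $\sm$ by $m(t_N;\sm)=m_*$. Then $\sm-m_*=O(|t_N|)$. By Proposition \ref{ref}, \eqref{linest} and \eqref{prop}, the function
\[
c=-\gamma_{N-1}^{-1}\cT(N-1,\sm)c_{N-1}(\sm)\in W\cap H_0
\]
satisfies $\|c-c_N(\sm)\|\le C\theta^N<\eps_N$ and $\|c\|_2\le C\ell_N^{-2}<N^2$. Thus $m_*+ac$ is $N$-prepared for all small $a>0$. This condition is open in $W$; if $S\equiv0$, it is open among the states of mean $m_*$. By Proposition \ref{approx}, a bounded force supported in $\omega$ leads from $\vphi_0$ to an $N$-prepared state at some time $T_1<T/2$.

\textbf{The cycles.} Put $T_*=T_1+|t_N|$, which is less than $T$ for large $N$. Apply Proposition \ref{step} successively on $T_*+I_n$ for $n\ge N$, with the force \eqref{force}. By \eqref{size} and $|I_n|=2\ell_n^6$,
\[
\int_{T_1}^{T_*}\|\bg\|_{L^p}^p\,dt\le C\sum_{n\ge N}\ell_n^{9-7p},\qquad\int_{T_1}^{T_*}\|\bU\|_{\MV}\,dt\le C\sum_{n\ge N}\ell_n^{3/2}.
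\]
Both series converge by the choice of $\beta$, and the first bound is below $\eps^p$ for large $N$. The condition $\beta>\frac23$ is equivalent to $\beta-\frac12>(6\beta-1)/18$. Hence, for large $n$, we have $2\ell_n\sqrt n\le|t_{n+1}|^{1/18}$ and $B_{2\ell_n\sqrt n}\subset\omega$. With $\bg=0$ after $T_*$, this proves (i) and (ii).

\textbf{Passage to the limit.} By \eqref{decay}, the successive parameters converge to some $\sm_\infty$, and $\vphi(t)\to\sm_\infty$ in $W$ as $t\uparrow T_*$. For $t\ge T_*$, set $\vphi=m(t-T_*;\sm_\infty)$ and $\bv=0$. Then $\vphi\in C([0,T];W)$, and summing \eqref{decay} gives $\vphi\in X(0,T)$. Consequently $\bv_K\in L^2(0,T;\MV)$ and $\bv\in L^1(0,T;\MV)$. We have obtained a solution in the sense of Definition \ref{sol}.

\textbf{Uniqueness.} By Lemma \ref{local}(i), any solution agrees with this one on $[0,T']$ for each $T'<T_*$. It agrees at $T_*$ by continuity, and afterwards by the same lemma.
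\end{proof}

\subsection{The obstruction for square integrable forces}

\begin{theorem}\label{never}
Assume \emph{(A1)--(A5)}. Let $\vphi_0\in W$ be nonconstant, and let $(\bv,\vphi)$ be a solution of \eqref{CHB} with $\bg\in L^2(0,T;L^1(\Omega))^3$. Then
\[
\min_{0\le t\le T}\|\vphi(t)-\bar\vphi(t)\|\ge1/C .
\]
The constant depends only on the system, on $T$ and $\vphi_0$, and on upper bounds for $\|\vphi\|_{X(0,T)}$ and $\|\bg\|_{L^2(0,T;L^1(\Omega))}$.
\end{theorem}
\begin{proof}
Let $m=\bar\vphi$ and $u=\vphi-m$. Then $m'=\overline{S(\vphi)}$ is bounded, and $|m'-S(m)|\le C\|u\|$. Choose $C_0$ so that
\[
L(t)=A^3+(2f'(m)+\nu)A^2+C_0\ge\tfrac14(1+A)^3 .
\]
By \eqref{B}, $\|\bU\cdot\nabla u\|_{-1}\le C\|\bg\|_{L^1}\|u\|_2$. Together with Lemma \ref{nonlin}(c), this gives
\[
\partial_tu+Lu=\mathcal F,\qquad\|\mathcal F\|_{-1}^2\le\Xi\,(Lu,u)_{-1},\qquad\Xi=C\big(1+\|u\|_4^2+\|\bg\|_{L^1}^2\big)\in L^1(0,T).
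\]
As long as $u\ne0$, the quotient $\Lambda=(Lu,u)_{-1}/\|u\|_{-1}^2$ is locally absolutely continuous. It satisfies
\[
\Lambda'\|u\|_{-1}^2=(L'u,u)_{-1}-2\|Lu-\Lambda u\|_{-1}^2+2(Lu-\Lambda u,\mathcal F)_{-1}\le(C+\Xi)\Lambda\|u\|_{-1}^2 .
\]
So $\Lambda$ is bounded, by Gronwall's lemma. Finally, $(\log\|u\|_{-1})'\ge-\Lambda-(\Xi\Lambda)^{1/2}$. Integrating this inequality shows that $u$ never vanishes and gives the lower bound.
\end{proof}

The directional sparsity functionals of \cite{CHW} are the norms of $L^2(0,T;L^1(\Omega))$ and $L^1(\Omega;L^2(0,T))$. The second dominates the first by Minkowski's inequality, so Theorem \ref{never} covers both.

\subsection{The cost of mixing}
For $\eps>0$, let $\mathcal J_p(\eps)$ be the infimum of $\|\bg\|_{L^p(Q)}$ over all $\bg\in L^2(Q)^3$ that vanish outside $\omega\times(0,T)$ and produce $\|\vphi(T)-\bar\vphi(T)\|\le\eps$.

\begin{corollary}\label{cost}
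Under the assumptions of Theorem \ref{main}, let $\vphi_0$ be nonconstant. Then
\[
\sup_{\eps>0}\mathcal J_p(\eps)<\infty\quad\text{for }1\le p<\tfrac{39}{35},\qquad\text{whereas}\qquad\lim_{\eps\to0}\mathcal J_2(\eps)=\infty .
\]
\end{corollary}
\begin{proof}
Switch off the force of Theorem \ref{main} at time $T_*+t_n$. The new force is bounded, and its $L^p$ norm has not increased. By Lemma \ref{local}(ii) with $\bU=0$, it produces $\|\vphi(T)-\bar\vphi(T)\|\le Cn^2\theta^n$. This proves the first assertion. By Theorems \ref{wp} and \ref{never}, the quantity $\|\vphi(T)-\bar\vphi(T)\|$ has a positive lower bound on every ball of $L^2(Q)^3$. This proves the second.
\end{proof}

\begin{remark}
We do not claim that the exponent $39/35$ is optimal; the range $39/35\le p<2$ is not decided here. Assumption (A6) serves only to make the coefficients of the linearized operator holomorphic. Constancy of $\lambda$ is used only to localize the preparatory stage.
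\end{remark}

\end{document}
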